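\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]

\begin{document}
\title{\sc Box-constrained $L_\infty$-approximation by pointwise projection, with applications to optimal trimming.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fit to a contamination neighbourhood of a model $P_0$ can be measured by the Kolmogorov distance from $P_0$ to the trimmings of the law of the data. Del Barrio, Inouzhe and Matr\'an reduced the computation of this distance to the uniform approximation of a monotone function by Lipschitz functions with fixed endpoints, and proved that a truncated average of two envelopes is a best approximation. We give a simpler proof of their theorem, in its full generality. An elementary identity for the error of an arbitrary competitor turns the problem into that of finding the point of an interval nearest to a given number. There are no cases to distinguish, and the minimal error need not be known beforehand. The same identity yields their results on monotone approximation with a box constraint, and their directional differentiability theorem without its nondegeneracy assumptions.
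\end{abstract}

\noindent
{\it A.M.S. classification:} {\sc Primary:} 41A29. {\sc Secondary:} 26A16, 49J30, 62G35.

\section{Introduction.}

With enough data, a test of fit detects departures from a model that are of no practical importance. Hodges and Lehmann \cite{HL} responded by enlarging the null hypothesis, and Huber's contamination neighbourhoods \cite{Huber} provide an enlargement that is easy to interpret. If $\mathcal P$ is the set of Borel probabilities on $\mathbb R$ and $\alpha\in[0,1)$, the neighbourhood of $P_0$ is
$$\mathcal V_\alpha(P_0)=\{(1-\alpha)P_0+\alpha Q:\ Q\in\mathcal P\}.$$
A law $P$ belongs to it exactly when $P_0$ belongs to the set of $\alpha$-trimmings of $P$,
$$R_\alpha(P)=\big\{\tilde P\in\mathcal P:\ \tilde P\ll P,\ \tfrac{d\tilde P}{dP}\le\tfrac1{1-\alpha}\big\}$$
(see \cite{optTrim}). On this basis, del Barrio, Inouzhe and Matr\'an \cite{BIMtest} built tests from the Kolmogorov distance $d_K(P_0,R_\alpha(P))$.

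Their methods rest on a variational problem that they solved in \cite{BIM}. Write $\|\cdot\|$ for the supremum norm, put $K=1/(1-\alpha)$, and let
$$\mathcal C_\alpha=\{h:[0,1]\to[0,1]\ \mbox{nondecreasing and $K$-Lipschitz},\ h(0)=0,\ h(1)=1\}.$$
Given a nondecreasing $\Gamma:[0,1]\to[0,1]$, the problem is to minimize $\|h-\Gamma\|$ over $\mathcal C_\alpha$. The main theorem of \cite{BIM} (Theorem 2.5 there, with its more detailed form, Theorem 3.3) exhibits a minimizer. One subtracts $Kt$ from $\Gamma(t)$, averages the two nonincreasing envelopes of the difference, truncates to $[1-K,0]$, and adds $Kt$ back.

The proofs of this theorem that we know are the two in \cite{BIM}. The shorter one, in Section 3 of that paper, first solves the unconstrained Lipschitz problem with the Pasch--Hausdorff envelopes and relates these to the monotone envelopes. It then derives three lower bounds for the constrained error and checks, in three cases, that the candidate attains the largest of them. The other goes through Theorem 4.1 of \cite{BIM}, on monotone approximation with a box constraint, where the cases depend on the position of the average and on whether the envelopes meet.

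Our purpose is to replace these arguments by one identity. If $M$ and $\rho$ are the half-sum and the half-difference of the nonincreasing envelopes of a bounded function $G$, then
$$\|g-G\|=\sup_t\big(|g(t)-M(t)|+\rho(t)\big)\qquad\mbox{for every nonincreasing } g.$$
Truncating $M$ minimizes the expression in parentheses at every $t$ simultaneously, and this proves optimality.

The ingredients have a long history. The unconstrained monotone problem was solved by Ubhaya \cite{Ubhaya}. The fact that a monotone function within $\varepsilon$ of $G$ is trapped between shifts of the envelopes is the usual feasibility test of $L_\infty$ isotonic regression (see \cite[Section 2]{Stout}), and its Lipschitz version is used for the unconstrained problem in \cite[Lemma 3.1]{BIM}. The identity is this fact written as an equality, with the term $|g-M|$ retained. To see that the candidate is monotone we write the envelopes as infimal and supremal convolutions, which is also standard (see \cite[Chapter 9]{RW}). Our contribution is the observation that the equality disposes of the constraint at once, and the short proofs that result.

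Section \ref{trimming} states the theorem and illustrates its use. Section \ref{projection} contains the whole proof, which relies on no outside result. Section \ref{error}, which is not needed for the main theorem, recovers the other expressions for the error given in \cite{BIM} and treats directional differentiability.

\section{Optimal trimming functions in the $L_\infty$ setting}\label{trimming}

Let $F$ and $F_0$ be the distribution functions of $P$ and $P_0$, and let $F^{-1}$ be the quantile function of $P$. The trimmings of $P$ are the laws with distribution functions $h\circ F$, $h\in\mathcal C_\alpha$ (see \cite{Trimmed}). Suppose that $F_0$ is continuous, and that $F$ is either continuous and strictly increasing or an empirical distribution function. Then a change of variable \cite[Lemma 2.4]{BIM} gives
\begin{equation}\label{reduction}
d_K(P_0,R_\alpha(P))=\min_{h\in\mathcal C_\alpha}\|h-\Gamma\|,\qquad \Gamma=F_0\circ F^{-1},
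\end{equation}
where $\Gamma$ is defined at $0$ and $1$ by its one-sided limits. We use (\ref{reduction}) only for motivation and in the example below. The following statement combines Theorems 2.5 and 3.3 of \cite{BIM}. No continuity is required of $\Gamma$. Note that $1-K=-\alpha/(1-\alpha)$.

\begin{Theorem}[del Barrio, Inouzhe and Matr\'an]\label{main}
Let $\alpha\in[0,1)$ and $K=1/(1-\alpha)$, and let $\Gamma:[0,1]\to[0,1]$ be nondecreasing. Put
$$G(t)=\Gamma(t)-Kt,\qquad U(t)=\sup_{t\le s\le1}G(s),\qquad L(t)=\inf_{0\le s\le t}G(s),$$
$$\tilde h_\alpha(t)=\max\Big(\min\Big(\tfrac{U(t)+L(t)}2,\,0\Big),\,1-K\Big),\qquad h_\alpha(t)=\tilde h_\alpha(t)+Kt.$$
Then $h_\alpha\in\mathcal C_\alpha$, and $\|h_\alpha-\Gamma\|\le\|h-\Gamma\|$ for every $K$-Lipschitz $h:[0,1]\to\mathbb R$, monotone or not, with $h(0)=0$ and $h(1)=1$. In particular,
$$\min_{h\in\mathcal C_\alpha}\|h-\Gamma\|=\|\tilde h_\alpha-G\|.$$
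The value of this minimum is
\begin{equation}\label{value}
\max\Big(\sup G,\ \ 1-K-\inf G,\ \ \tfrac12\sup_{0\le y\le x\le1}\big(G(x)-G(y)\big)\Big).
\end{equation}
\end{Theorem}

We defer the proof to Section \ref{projection} and first show what (\ref{value}) says about a sample.

\begin{Example}[The empirical trimmed Kolmogorov distance.]
{\rm Let $P_n$ be the empirical law of $x_1,\dots,x_n$, and let $Y_1\le\dots\le Y_n$ be the ordered values of $F_0(x_1),\dots,F_0(x_n)$. On $(\frac{i-1}n,\frac in]$ we have $\Gamma=Y_i$, so on that interval $G$ decreases from $a_i=Y_i-K\frac{i-1}n$ to $b_i=Y_i-K\frac in$. Also, $G(0)=a_1\ge0$. Hence
$$d_K(P_0,R_\alpha(P_n))=\max\Big(\max_i a_i,\ \ 1-K-\min_i b_i,\ \ \tfrac12\max_{i<j}(a_j-b_i)\Big).$$
Here and below, a maximum over the empty set is $-\infty$. For $\alpha=0$ the third term is at most the average of the first two, and we recover the usual formula for the Kolmogorov--Smirnov statistic. \hfill$\Box$}
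\end{Example}

\section{Best $L_\infty$-approximations through pointwise projection}\label{projection}

For the moment, $G:[0,1]\to\mathbb R$ is any bounded function. Define $U$ and $L$ from $G$ as in Theorem \ref{main}. They are nonincreasing and satisfy $L\le G\le U$. Let $[A,B]$ be a nonempty closed interval of real numbers, where $A=-\infty$ and $B=\infty$ are allowed, and set
$$M=\frac{U+L}2,\qquad \rho=\frac{U-L}2,\qquad M_{A,B}=\max(\min(M,B),A).$$
Thus $M_{A,B}$ is nonincreasing, and $M_{A,B}(t)$ is the point of $[A,B]$ nearest to $M(t)$.

\begin{Lemma}\label{key}
Every nonincreasing $g:[0,1]\to\mathbb R$ satisfies
\begin{equation}\label{identity}
\|g-G\|=\sup_{0\le t\le1}\big(|g(t)-M(t)|+\rho(t)\big).
\end{equation}
Consequently, $\|M_{A,B}-G\|\le\|g-G\|$ for every nonincreasing $g:[0,1]\to[A,B]$.
\end{Lemma}

\noindent\textbf{Proof.}
We have $|g-M|+\rho=\max(U-g,\,g-L)$. This is at least $|g-G|$, because $L\le G\le U$. It is at most $\|g-G\|$, because the monotonicity of $g$ gives
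$$U(t)-g(t)\le\sup_{s\ge t}\big(G(s)-g(s)\big),\qquad g(t)-L(t)\le\sup_{s\le t}\big(g(s)-G(s)\big).$$
This proves (\ref{identity}). If $g$ takes values in $[A,B]$, then $|M_{A,B}-M|\le|g-M|$ pointwise, and we apply (\ref{identity}) to both $M_{A,B}$ and $g$. \quad$\Box$

\bigskip
The minimal error $D(G):=\|M_{A,B}-G\|$ can now be read off. Substituting $|M_{A,B}-M|=\max(M-B,\,A-M,\,0)$ in (\ref{identity}), and then using the definitions of $U$ and $L$, we get
\begin{align}
D(G)&=\sup_t\,\max\big(U(t)-B,\ A-L(t),\ \rho(t)\big)\label{D1}\\
&=\max\Big(\sup G-B,\ \ A-\inf G,\ \ \tfrac12\sup_{y\le x}\big(G(x)-G(y)\big)\Big).\label{D2}
\end{align}

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Take $[A,B]=[1-K,0]$, so that $\tilde h_\alpha=M_{A,B}$ and (\ref{D2}) becomes (\ref{value}). If $h$ is $K$-Lipschitz with $h(0)=0$ and $h(1)=1$, then $g(t)=h(t)-Kt$ is nonincreasing and runs from $0$ to $1-K$. By Lemma \ref{key},
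$$\|h_\alpha-\Gamma\|=\|\tilde h_\alpha-G\|\le\|g-G\|=\|h-\Gamma\|.$$

To see that $h_\alpha\in\mathcal C_\alpha$, extend $\Gamma$ by the value $\Gamma(0)$ to the left of $0$ and by $\Gamma(1)$ to the right of $1$. For $t\in[0,1]$,
$$U(t)+Kt=\sup_{u\ge0}\big(\Gamma(t+u)-Ku\big),\qquad L(t)+Kt=\inf_{u\ge0}\big(\Gamma(t-u)+Ku\big),$$
since going past an endpoint improves neither extremum. Both right-hand sides are nondecreasing in $t$, because $\Gamma$ is. Hence so is
$$h_\alpha(t)=\max\big(\min(M(t)+Kt,\ Kt),\ 1-K+Kt\big).$$
As $h_\alpha(t)-Kt$ is nonincreasing, $h_\alpha$ is also $K$-Lipschitz. Finally, $M(0)\ge L(0)=\Gamma(0)\ge0$ and $M(1)\le U(1)=\Gamma(1)-K\le1-K$, so $h_\alpha(0)=0$ and $h_\alpha(1)=1$. \quad$\Box$

\begin{Remark}
{\rm Theorem 3.3 of \cite{BIM} is phrased in terms of the Pasch--Hausdorff envelopes $\Gamma^+(t)=\sup_s(\Gamma(s)-K|t-s|)$ and $\Gamma^-(t)=\inf_s(\Gamma(s)+K|t-s|)$. Since $\Gamma$ is nondecreasing, the supremum may be restricted to $s\ge t$ and the infimum to $s\le t$. Thus $\Gamma^+(t)=U(t)+Kt$ and $\Gamma^-(t)=L(t)+Kt$. The minimizer given there is therefore $h_\alpha$, and the first two terms of (\ref{value}) are $\Gamma^+(0)$ and $1-\Gamma^-(1)$, as in that statement.}
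\end{Remark}

\section{The error of best monotone approximation and its directional derivatives}\label{error}

We return to a general $G$ and a general interval $[A,B]$. The first assertion of Theorem 4.1 of \cite{BIM} is contained in Lemma \ref{key}. The rest of that theorem concerns continuous $G$ and expresses $D(G)$ through maxima subject to side conditions. We obtain it by showing that the maximizers in (\ref{D2}) satisfy those conditions automatically. These maximizers form the sets
$$T_1=\{x:\ G(x)-B=D(G)\},\qquad T_2=\{x:\ A-G(x)=D(G)\},$$
$$T_3=\{(y,x):\ y\le x,\ G(x)-G(y)=2D(G)\},$$
where $x$ and $y$ range over $[0,1]$.

\begin{Theorem}\label{restricted}
Let $G$ be continuous, and put
$$\mathcal T_1=\{M\ge B\},\quad \mathcal T_2=\{M\le A\},\quad \mathcal T_3=\big\{(y,x):\ y\le x,\ A\le\tfrac{G(x)+G(y)}2\le B\big\}.$$
Then $U$, $L$, $M$ and $M_{A,B}$ are continuous, $T_i\subset\mathcal T_i$ for $i=1,2,3$, and
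\begin{align*}
D(G)&=\max\Big(\max_{\mathcal T_1}(G-B),\ \max_{\mathcal T_2}(A-G),\ \max_{\{A\le M\le B\}}\rho\Big)\\
&=\max\Big(\max_{\mathcal T_1}(G-B),\ \max_{\mathcal T_2}(A-G),\ \tfrac12\max_{(y,x)\in\mathcal T_3}\big(G(x)-G(y)\big)\Big).
\end{align*}
\end{Theorem}

\noindent\textbf{Proof.}
Extend $G$ by its endpoint values. Then $U(t)=\sup_{u\ge0}G(t+u)$ and $L(t)=\inf_{u\ge0}G(t-u)$ inherit the modulus of continuity of $G$, which gives the continuity claims.

Write $D=D(G)$. By (\ref{D1}), the functions $U-B$, $A-L$ and $\rho$ are bounded above by $D$. If $x\in T_1$, then $M(x)=U(x)-\rho(x)\ge G(x)-D=B$. If $x\in T_2$, then $M(x)=L(x)+\rho(x)\le G(x)+D=A$. If $(y,x)\in T_3$, then
$$2D=G(x)-G(y)\le U(x)-L(x)\le2D,$$
which forces $U(x)=G(x)$, $L(x)=G(y)$ and $\rho(x)=D$. Therefore $M(x)=\frac12(G(x)+G(y))$ and
$$A\le L(x)+D=M(x)=U(x)-D\le B.$$
This proves the inclusions. By (\ref{D1}) and (\ref{D2}), none of the maxima in the statement exceeds $D$. By (\ref{D2}) and compactness some $T_i$ is nonempty, and we have just seen that the $i$-th term of each expression then equals $D$. \quad$\Box$

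\bigskip
The choice $G(t)=\Gamma(t)-Kt$, $[A,B]=[1-K,0]$ gives Theorem 3.4 of \cite{BIM}. The inclusions also show that our $T_1,T_2,T_3$ coincide with the sets of the same name in Remark 4.2 of \cite{BIM}.

In (\ref{D2}) the variables range over sets that do not depend on $G$. We can therefore differentiate $D$ by Danskin's classical argument for maxima \cite{Danskin} (see also \cite[Corollary 2.3]{CCR}), which we include. This proves Theorem 4.3 of \cite{BIM} without the assumptions made there that $M\ne B$ on $T_1$, $M\ne A$ on $T_2$ and $\frac12(G(x)+G(y))\notin\{A,B\}$ on $T_3$.

\begin{Theorem}\label{derivative}
Let $G,J:[0,1]\to\mathbb R$ be continuous, let $0<r_n\to\infty$, and let $G_n$ be bounded functions with $\|r_n(G_n-G)-J\|\to0$. Then
\begin{equation}\label{limit}
r_n\big(D(G_n)-D(G)\big)\to\max\Big(\max_{T_1}J,\ \max_{T_2}(-J),\ \tfrac12\max_{(y,x)\in T_3}\big(J(x)-J(y)\big)\Big).
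\end{equation}
\end{Theorem}

\noindent\textbf{Proof.}
By (\ref{D2}), $D$ is $1$-Lipschitz for the supremum norm, so we may assume that $G_n=G+J/r_n$. Let $Z$ be the disjoint union of two copies of $[0,1]$ and the triangle $\{0\le y\le x\le1\}$, omitting the first copy if $B=\infty$ and the second if $A=-\infty$. On the respective pieces, let $\varphi$ equal $G-B$, $A-G$ and $\frac12(G(x)-G(y))$, and let $\psi$ equal $J$, $-J$ and $\frac12(J(x)-J(y))$. These are continuous functions on a compact space, and (\ref{D2}) reads
$$D(G)=\max_Z\varphi,\qquad D(G_n)=\max_Z(\varphi+\psi/r_n).$$
The set $T$ of maximizers of $\varphi$ is the disjoint union of the $T_i$. If $z_n$ maximizes $\varphi+\psi/r_n$, then
$$\max_T\psi\le r_n\big(D(G_n)-D(G)\big)\le\psi(z_n).$$
Since $\varphi(z_n)\ge\max_Z\varphi-2\|\psi\|/r_n$, every cluster point of $(z_n)$ lies in $T$. Hence $\limsup\psi(z_n)\le\max_T\psi$, and (\ref{limit}) follows. \quad$\Box$

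\bigskip
Combining this with Theorem \ref{main} gives the corresponding statement for trimming functions.

\begin{Corollary}[Derivative of the trimmed distance.]\label{cor}
Let $\Gamma,\Gamma_n:[0,1]\to[0,1]$ be nondecreasing and let $0<r_n\to\infty$. Suppose that $\Gamma$ is continuous and that $r_n(\Gamma_n-\Gamma)$ converges uniformly to a continuous function $J$. Then
$$r_n\Big(\min_{h\in\mathcal C_\alpha}\|h-\Gamma_n\|-\min_{h\in\mathcal C_\alpha}\|h-\Gamma\|\Big)$$
converges to the limit in (\ref{limit}), computed for $G(t)=\Gamma(t)-Kt$, $A=1-K$ and $B=0$.
\end{Corollary}

\begin{Remark}
{\rm Corollary 4.4 in the arXiv version of \cite{BIM} asks only for pointwise convergence to $J$. That is not enough, even under its nondegeneracy assumptions. Take $\alpha=0$, so that $\mathcal C_0$ contains only the identity, and $\Gamma(t)=\sqrt t$. Then $D(G)=\frac14$, $T_1=\{\frac14\}$, $M(\frac14)=\frac18\ne0$ and $T_2=T_3=\emptyset$. For $n\ge2$, let $\Gamma_n$ equal $\sqrt{1/4+1/n}$ on $(\frac14,\frac14+\frac1n)$ and $\Gamma$ elsewhere. Then $n(\Gamma_n-\Gamma)\to0$ pointwise, whereas $n$ times the difference of the minimal errors is $n\big(\sqrt{1/4+1/n}-\frac12\big)$, which tends to $1$.}
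\end{Remark}

\end{document}
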